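\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm, cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{A truthful-in-expectation constant-factor approximation \\ for Nash Social Welfare \\ with additive valuations and percentage fees}
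\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized polynomial-time mechanism for Nash Social Welfare with additive valuations, in the percentage fee model of Dobzinski, Oren and Vondr\'ak \cite{DOV23}. It is truthful in expectation, for risk-neutral and risk-averse agents alike, and its expected Nash Social Welfare is within a factor of $(1+\epsilon)e^{1/e}$ of the optimum. The efficient mechanisms previously known in this model are deterministic and lose a polynomial factor.
\end{abstract}


\section{Introduction}

This paper is about the following mechanism design problem.

\paragraph{Nash Social Welfare with percentage fees.}
There are $m$ indivisible items and $n$ agents. Agent $i$ has a private additive valuation $v_i(S) = \sum_{j \in S} v_{ij}$. A mechanism asks the agents for their valuations and then chooses disjoint bundles $R_1,\ldots,R_n$ and fees $f_1,\ldots,f_n \in [0,1)$. Agent $i$ hands over an $f_i$ fraction of the true value of her bundle, so her {\em profit} is $(1-f_i)\,v_i(R_i)$. The agents should have no reason to lie, and
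$$ \NSW(R_1,\ldots,R_n) = \Big( \prod_{i=1}^{n} v_i(R_i) \Big)^{1/n} $$
should be close to its maximum $\OPT$ over all allocations.

\medskip

The objective comes from Nash's solution of the bargaining problem \cite{Nash50}, and its maximizers have strong fairness properties \cite{CKM19}. When the valuations are given, a great deal is known about approximating it. The additive case is APX-hard \cite{Lee17}. Cole and Gkatzelis \cite{CG18} obtained the first constant factor, by rounding a market equilibrium in which the spending on each item is capped. The factor was brought down to $e^{1/e}+\epsilon \simeq 1.45$ by Barman, Krishnamurthy and Vaish \cite{BKV18}; this was later matched by rounding algorithms \cite{FL24,FHL26}, and was improved only recently \cite{Vis26}. Li and Vondr\'ak \cite{LV21} proved that a constant factor is possible for all monotone submodular valuations. Their constant has since been reduced to $3.56+\epsilon$ \cite{GHLVV23,BFHLZ25}, and with demand queries a constant factor is known even for subadditive valuations \cite{DLRV24}.

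None of these algorithms is designed for agents who may misreport. A basic obstacle is the scale invariance highlighted in \cite{LV21}: the optimal allocation does not depend on the unit in which an agent measures value, while her response to a price does. Indeed, with ordinary payments no deterministic truthful mechanism has a bounded approximation ratio, even for two additive agents and two items \cite{DOV23}. Dobzinski, Oren and Vondr\'ak \cite{DOV23} therefore proposed to charge a percentage of the value, as is done with royalties and in sharecropping. Building on an idea of Cole, Gkatzelis and Goel \cite{CGG13} for divisible goods, they showed that the exact optimum can then be implemented truthfully, by running the VCG mechanism on the logarithms of the values.

That mechanism has to solve an NP-hard problem. In polynomial time, \cite{DOV23} gives a deterministic $O(\min\{n^2, m/n\})$-approximation (which extends to subadditive valuations), and a $(1+\epsilon)n$-approximation when $n$ is constant. The same paper proves that polynomial-time maximal-in-range mechanisms cannot guarantee a $\frac1n+\epsilon$ fraction of the optimum for additive valuations, unless $NP \subseteq P/poly$. So one can have truthfulness and optimality, or polynomial time and a small constant factor. The question is whether truthfulness, polynomial time and a constant factor can be had together.

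\paragraph{Our result and techniques.}
We show that for randomized mechanisms and additive valuations they can. We call a mechanism {\em truthful without risk} if, whatever the others report, an agent who tells the truth makes the same profit in every outcome, and no lie gives her a higher expected profit. Such a mechanism is truthful in expectation in the usual sense, and it remains so for agents with any nondecreasing concave utility for profit.

\begin{theorem}[Main Result]
\label{thm:main}
For additive valuations and every $\epsilon>0$, there is a randomized polynomial-time mechanism with percentage fees in $[0,1)$ which is truthful without risk and satisfies
$$ \E[\NSW(R_1,\ldots,R_n)] \ \geq\ \frac{\OPT}{(1+\epsilon)\, e^{1/e}}. $$
\end{theorem}

There is a reason to ask for more than truthfulness for risk-neutral agents. An outcome with a fee close to $100\%$ hardly affects an agent's expected profit, although it counts fully towards the welfare, and a mechanism could try to hide a manipulable algorithm in such outcomes. This is of no use against an agent with logarithmic utility, who cares equally about a relative gain in every outcome, whatever the fee.

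The fees in Theorem~\ref{thm:main} are high, because the sure profit has to fit inside the worst bundle that the agent might receive. They become moderate if the mechanism may insure the agents, by paying a rebate (a negative fee) in unlucky outcomes. Recall that the {\em maximin share} of an agent is the largest value she can secure by splitting the items into $n$ bundles and taking the worst one \cite{Bud11}.

\begin{theorem}
\label{thm:rebates}
For additive valuations, there is a randomized polynomial-time mechanism with percentage fees in $(-\infty,1)$ which is truthful without risk and satisfies $\E[\NSW] \geq \OPT/e^{1/e}$. The expected payment of each truthful agent is nonnegative, and if $\OPT>0$, her profit is always at least $\frac14$ of her maximin share.
\end{theorem}

For agents with logarithmic utility, the same allocation rule also works with fees in $[0,1)$ which do not depend on the coin flips (Corollary~\ref{cor:flat}). We stress that our mechanisms are not universally truthful, that they may leave items unallocated, and that our results do not cover submodular valuations.

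The proof has two new ingredients. (i) We show that the upper bound on $\OPT^n$ given by the market equilibrium of \cite{CG18} is a {\em convex} function of each agent's valuation, and that her equilibrium spending defines a supporting hyperplane. (ii) We design a rounding procedure which preserves this spending exactly, as the {\em expected fraction of her value that comes from each item}. The rounding analysis of \cite{LV21} rests on an upper bound on the expected reciprocal of an agent's value; here we have to prescribe such expectations exactly, one for each item.

Several other ideas are borrowed. Obtaining truthfulness from a relaxation and an exact rounding scheme is the approach of Lavi and Swamy \cite{LS11} (see also \cite{DRY11}), and the link between truthfulness and convexity is classical \cite{Roc87}. Dughmi and Peres \cite{DP12} used payments to remove the risk of a truthful agent. With ordinary payments this leaves expected utilities unchanged. With percentage fees it does not, which is why (ii) is needed. That the bound of \cite{CG18} can be rounded within $e^{1/e}$ when incentives are ignored is known \cite{FL24,FHL26}. An outline of the proof opens Section~\ref{sec:overview}.


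\section{Preliminaries}

\paragraph{Mechanisms.}
Let $\cA$ be the set of $n$ agents and $\cG$ the set of $m$ items. A valuation is a vector of nonnegative rationals indexed by $\cG$. We write $v = (v_i)_{i \in \cA}$ for a profile of valuations, and $v_{-i}$ for the profile of the $n-1$ agents other than $i$. A mechanism maps a reported profile to random disjoint bundles $R_i$ and random fees $f_i<1$. If the true valuation of agent $i$ is $w_i$, her payment is $f_i\, w_i(R_i)$ and her profit is $(1-f_i)\,w_i(R_i)$.

\begin{definition}
A mechanism is {\em truthful without risk} if for every $i$, $w_i$ and $v_{-i}$ there is a number $\pi$ with the following properties. An agent $i$ with true valuation $w_i$ makes profit $\pi$ with probability $1$ if she reports $w_i$, and she makes expected profit at most $\pi$ if she reports anything else.
\end{definition}

By Jensen's inequality, telling the truth then maximizes $\E[g(\mbox{profit})]$ for every nondecreasing concave $g$. We allow the mechanism to toss coins with rational bias; these can be simulated exactly by fair coins in expected polynomial time.

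\paragraph{Spending-Restricted Equilibria.}
An {\em equilibrium} for $v$ consists of prices $p_j \geq 0$, rates $h_i>0$ and spendings $b_{ij} \geq 0$ such that
\begin{align}
& \textstyle\sum_{j \in \cG} b_{ij} = 1 && \forall i \in \cA, \label{eq:budget} \\
& q_j := \textstyle\sum_{i \in \cA} b_{ij} = \min\{1,p_j\} && \forall j \in \cG, \label{eq:clear} \\
& v_{ij} \leq h_i p_j, \mbox{ with equality if } b_{ij}>0 && \forall i \in \cA,\ j \in \cG. \label{eq:mbb}
\end{align}
The money here is only a device of the algorithm and has nothing to do with the fees. We use the following result as a black box. (Items which nobody values get price $0$.)

\begin{theorem}[Cole and Gkatzelis \cite{CG18}; see also \cite{BGHM19}]
\label{thm:CG}
Every additive profile with $\OPT>0$ has a rational equilibrium, and one can be computed in polynomial time.
\end{theorem}

\paragraph{The Market Bound.}
All logarithms are natural. For $t \geq 0$, let
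$$ \psi(t) = \min\{1,t\} + \log \max\{1,t\}. $$
This function is concave with $\psi(0)=0$, and hence subadditive. It also satisfies
\begin{equation}
\label{eq:psi}
 t \leq e^{\psi(t)-1}, \qquad\qquad \psi(rc) - \psi(c) = \int_1^r \min\{1,tc\}\, \frac{dt}{t} \quad (r,c>0).
\end{equation}
For a profile $v$ of $n$ agents and a price vector $\bp \in (0,\infty)^{\cG}$, define
$$ D_v(\bp) = \exp\Big( \sum_{j \in \cG} \psi(p_j) - n \Big) \prod_{i \in \cA} \max_{j \in \cG} \frac{v_{ij}}{p_j},
\qquad\qquad \Phi(v) = \inf_{\bp} D_v(\bp). $$
The same definition applies to $v_{-i}$, with $n-1$ in place of $n$; the empty profile has $\Phi = 1$. This is a dual form of the upper bound of \cite{CG18}; see \cite{CDG17}.

\begin{lemma}
\label{lem:bound}
We have $\OPT^n \leq \Phi(v)$. If $\OPT = 0$, then $\Phi(v)=0$.
\end{lemma}

\begin{proof}
For positive prices and any bundle $S$, subadditivity and (\ref{eq:psi}) give
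$$ v_i(S) \leq \Big(\max_{j} \frac{v_{ij}}{p_j}\Big) \sum_{j \in S} p_j \leq \Big(\max_{j} \frac{v_{ij}}{p_j}\Big) \exp\Big( \sum_{j \in S} \psi(p_j) - 1 \Big). $$
Multiplying over the bundles of an allocation proves the first claim. If $\OPT=0$, then by Hall's theorem there is a set $X$ of agents whose positively valued items form a set $Y$ with $|Y|<|X|$. Put $p_j = t$ on $Y$ and $p_j=1$ elsewhere. Then $D_v(\bp) = O(t^{|Y|-|X|})$, which tends to $0$ as $t \to \infty$.
\end{proof}

We write $p(S) = \sum_{j \in S} p_j$, and similarly $q(S)$. We abbreviate $S \cup \{j\}$ to $S+j$. Given an equilibrium, $\Gamma_i = \{j: b_{ij}>0\}$ is the set of items on which agent $i$ spends. For $j \in \Gamma_i$, the numbers $p_j$, $q_j$ and $v_{ij}$ are positive, and
\begin{equation}
\label{eq:ratio}
 v_{ij}/q_j = h_i \max\{1,p_j\}.
\end{equation}


\section{Our mechanism and analysis}
\label{sec:overview}

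\begin{algorithm}[htbp]
\caption{\bf Nash Social Welfare mechanism, with a scale parameter $\gamma>0$}
\label{alg:main}
\begin{algorithmic}[1]
  \Procedure{Mechanism}{$\cA,\cG,v_1,\ldots,v_n$}:
    \State If no matching gives every agent positive value, return empty bundles and zero fees
    \State Find an equilibrium $(\bp,\bh,\bb)$ whose spending graph is a forest
    \State $u_i := \Phi(v)/\Phi(v_{-i})$ for each $i \in \cA$
    \State $\cD_i :=$ {\bf ShareLottery}$(i,\bp,\bb)$ for each $i \in \cA$
    \State $(R_1,\ldots,R_n) :=$ {\bf ForestCoupling}$(\cD_1,\ldots,\cD_n)$
    \State Return the bundles $R_i$ and the fees $f_i := 1 - \gamma u_i / v_i(R_i)$
  \EndProcedure
\end{algorithmic}
\end{algorithm}

The mechanism appears as Algorithm~\ref{alg:main}. To see where it comes from, fix the reports of the others, and suppose that we want a truthful agent with valuation $v_i$ to make a sure profit $\pi(v_i)>0$. This forces $1-f_i = \pi(v_i)/v_i(R_i)$. If her true valuation is $w_i$ and she reports $v_i$, her expected profit is then
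$$ \pi(v_i) \cdot \E\left[ \frac{w_i(R_i)}{v_i(R_i)} \right] = \pi(v_i) \sum_{j} w_{ij}\ \E\left[ \frac{\one[j \in R_i]}{v_i(R_i)} \right]. $$
This is a linear function of $w_i$ which agrees with $\pi$ at $w_i=v_i$, and truthfulness says that it never exceeds $\pi(w_i)$. So we need a convex function $\pi$, and a good random allocation in which these expected reciprocals describe a supporting hyperplane of $\pi$. We construct them in five phases.

\paragraph{Phase I: Market Equilibrium.}
We compute an equilibrium for the reported valuations and make its support acyclic.

\paragraph{Phase II: Profit Targets.}
The profit of agent $i$ will be proportional to $u_i = \Phi(v)/\Phi(v_{-i})$, her multiplicative contribution to the market bound. We prove that for every $w_i$,
$$ \Phi(w_i,v_{-i}) \ \geq\ \Phi(v) \sum_{j \in \Gamma_i} b_{ij} \frac{w_{ij}}{v_{ij}}. $$
The standard VCG argument, which holds the spendings fixed, gives this inequality only with the weighted geometric mean of the ratios $w_{ij}/v_{ij}$ on the right. To get the arithmetic mean, we use the fact that budgets and spending caps are integers.

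\paragraph{Phase III: Share-Preserving Lotteries.}
For each agent separately we build a lottery over bundles in which item $j$ accounts, on average, for exactly a $b_{ij}$ fraction of the value of the bundle. The lottery uses item $j$ with probability at most $b_{ij}/q_j$, and it loses at most $1/e$ on the logarithmic scale.

\paragraph{Phase IV: Coupling on a Forest.}
Since the support is a forest, the lotteries can be run jointly so that no item is used twice.

\paragraph{Phase V: Fees.}
Each agent is charged the fee which brings her reported profit to $\gamma u_i$. By Phases II and III, this is truthful for every fixed $\gamma$. The choice of $\gamma$ matters only for the size of the fees.

\medskip

The next five subsections treat the phases in this order.


\subsection{Phase I: Market Equilibrium}

We have $\OPT>0$ exactly when the agents can be matched to items that they value positively, and this can be tested in polynomial time. If the test fails, we allocate nothing. Until Phase V, we assume that it succeeds.

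We compute an equilibrium by Theorem~\ref{thm:CG}. Its {\em spending graph} is the bipartite graph with an edge $(i,j)$ whenever $b_{ij}>0$. If this graph has a cycle, we alternately raise and lower the spendings along the cycle by a common amount, until one of them reaches $0$. This preserves (\ref{eq:budget})--(\ref{eq:mbb}) and removes an edge. Hence, as in \cite{CG18}, we may assume that the spending graph is a forest.

We associate with the equilibrium the number
\begin{equation}
\label{eq:Z}
 Z = \prod_{i \in \cA} h_i \prod_{j \in \cG} \max\{1,p_j\} = \exp\Big( \sum_{j \in \cG} \psi(p_j) - n \Big) \prod_{i \in \cA} h_i .
\end{equation}
The two expressions agree because $\sum_j \min\{1,p_j\} = \sum_j q_j = n$. By (\ref{eq:ratio}), and since $q_j=1$ whenever $p_j>1$, we also have
\begin{equation}
\label{eq:logZ}
 \log Z = \sum_{i \in \cA} \sum_{j \in \Gamma_i} b_{ij} \log \frac{v_{ij}}{q_j}.
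\end{equation}


\subsection{Phase II: Profit Targets}

The goal of this section is the following theorem. It holds for every equilibrium, so it does not matter which one Phase I selects.

\begin{theorem}
\label{thm:convex}
Let $(\bp,\bh,\bb)$ be an equilibrium for $v$, let $i \in \cA$, and let $u_i = \Phi(v)/\Phi(v_{-i})$. Then
\begin{enumerate}
\item[(a)] $\Phi(v) = Z$;
\item[(b)] $\displaystyle \Phi(w_i,v_{-i}) \geq \Phi(v) \sum_{j \in \Gamma_i} b_{ij} \frac{w_{ij}}{v_{ij}}$ for every $w_i \in \RR_+^{\cG}$;
\item[(c)] $h_i/e \leq u_i \leq v_{ij}/q_j$ for every $j \in \Gamma_i$.
\end{enumerate}
\end{theorem}

Part (a) is known \cite{CG18,CDG17}. It shows that the numbers $u_i$ are rational and can be found from $n+1$ equilibrium computations. Part (b) is the supporting hyperplane that we need, and part (c) will control the fees. All three follow from a lemma which says how the other agents' part of the bound can change when the prices move.

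\begin{lemma}
\label{lem:key}
In the setting of Theorem~\ref{thm:convex}, every $\bp' \in (0,\infty)^{\cG}$ satisfies
\begin{align}
 D_{v_{-i}}(\bp') &\ \geq\ \frac{eZ}{h_i} \sum_{j \in \Gamma_i} b_{ij} \frac{p'_j}{p_j}, \label{eq:key1} \\
 D_{v_{-i}}(\bp') &\ \geq\ \frac{Z}{h_i \max\{1,p_\ell\}} \qquad \mbox{for every } \ell \in \Gamma_i. \label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta = \log D_{v_{-i}}(\bp') - \log (eZ/h_i)$. By (\ref{eq:Z}),
$$ \Delta = \sum_{j \in \cG} \big( \psi(p'_j) - \psi(p_j) \big) + \sum_{k \neq i} \log \Big( \frac{1}{h_k} \max_{j} \frac{v_{kj}}{p'_j} \Big). $$
Items with $p_j=0$ contribute nonnegative terms to the first sum and receive no spending, so we ignore them from now on. For the remaining items, let $r_j = p'_j/p_j$. For each agent $k \neq i$, let $\mu_k = \min_{j \in \Gamma_k} r_j$. Since $v_{kj}/p'_j = h_k/r_j$ for $j \in \Gamma_k$, the term of agent $k$ is at least $-\log \mu_k = -\int_1^{\mu_k} dt/t$. Expressing the terms of the items by (\ref{eq:psi}), we obtain
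\begin{equation}
\label{eq:layers}
 \Delta \ \geq\ \int_1^\infty A(t)\, \frac{dt}{t} + \int_0^1 B(t)\, \frac{dt}{t},
\end{equation}
where
\begin{align*}
 A(t) &= \sum_{j:\, r_j>t} \min\{1,tp_j\} \ -\ \big|\{k \neq i: \mu_k>t\}\big|, \\
 B(t) &= \big|\{k \neq i: \mu_k \leq t\}\big| \ -\ \sum_{j:\, r_j \leq t} \min\{1,tp_j\}.
\end{align*}
Let $\rho$ be the random variable which equals $r_j$ for an item $j$ drawn with probability $b_{ij}$, and let $\beta(t) = \Pr[\rho>t]$. In other words, $\beta(t)$ is what agent $i$ spends on the items with $r_j>t$. We bound $A(t)$ and $B(t)$ in terms of $\beta(t)$.

\medskip\noindent{\em Rising prices.}
We claim that
\begin{equation}
\label{eq:A}
 A(t) \geq \min\{1,t\beta(t)\} \qquad \mbox{for } t \geq 1.
\end{equation}
Let $T = \{j: r_j>t\}$, and let $\kappa$ be the number of agents $k \neq i$ with $\mu_k>t$. These agents spend their entire budgets on $T$, so $q(T) \geq \kappa+\beta(t)$. As $t \geq 1$, we have $\min\{1,tp_j\} = \min\{1,tq_j\}$. Let $s$ be the number of items in $T$ with $tq_j \geq 1$. If $s \geq \kappa+1$, then $A(t) \geq 1$. Otherwise $s \leq \kappa$. Every item has $q_j \leq 1$, so the other items of $T$ receive total spending at least $\kappa+\beta(t)-s$. Therefore
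$$ A(t) \geq s + t(\kappa+\beta(t)-s) - \kappa = (t-1)(\kappa-s) + t\beta(t) \geq t\beta(t). $$

\medskip\noindent{\em Falling prices.}
We claim that for $0<t<1$, at least one of the following holds:
\begin{align}
 & B(t) \geq -t\,(1-\beta(t)), \label{eq:B1} \\
 & \beta(t)=0, \mbox{ and } B(t) \geq -\min\{1,tp_\ell\} \mbox{ for every } \ell \in \Gamma_i. \label{eq:B2}
\end{align}
Let $L = \{j: r_j \leq t\}$, and now let $\kappa$ be the number of agents $k \neq i$ with $\mu_k \leq t$. Apart from $i$, only these agents spend on $L$. Let $s$ be the number of items in $L$ with $q_j=1$, and let $\Lambda$ be the total spending on the other items of $L$, which have $p_j=q_j$. Then
$$ s + \Lambda = q(L) \leq \kappa + 1 - \beta(t). $$
If $s \leq \kappa$, then $B(t) \geq \kappa - s - t\Lambda \geq t(\kappa-s-\Lambda) \geq -t(1-\beta(t))$, which is (\ref{eq:B1}). Otherwise $s \geq \kappa+1$, and this forces $s=\kappa+1$, $\Lambda=0$ and $\beta(t)=0$. So $L$ has exactly $\kappa+1$ items and contains $\Gamma_i$. Bounding the terms of the $\kappa$ items other than $\ell$ by $1$ gives (\ref{eq:B2}).

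\medskip\noindent{\em Proof of (\ref{eq:key2}).}
Let $c = \max\{1,p_\ell\}$. Both (\ref{eq:B1}) and (\ref{eq:B2}) imply $B(t) \geq -\min\{1,tc\}$, and $A(t) \geq 0$ by (\ref{eq:A}). Hence
$$ \Delta \geq -\int_0^1 \min\{1,tc\}\, \frac{dt}{t} = -1-\log c, $$
which is (\ref{eq:key2}).

\medskip\noindent{\em Proof of (\ref{eq:key1}).}
We have to show that $\Delta \geq \log \E[\rho]$. Let $M = \max_{j \in \Gamma_i} r_j$. For $t<\min\{1,M\}$ we have $\beta(t)>0$, so (\ref{eq:B1}) holds.

Suppose first that $M<1$. We use (\ref{eq:B1}) for $t<M$, the bound $B(t) \geq -1$ for $M \leq t<1$, and $A(t) \geq 0$. This gives
$$ \Delta \geq -\int_0^M (1-\beta(t))\,dt + \log M = \E[\rho] - M + \log M \geq \log \E[\rho], $$
because $\log t - t$ is increasing on $(0,1]$ and $\E[\rho] \leq M$.

Suppose next that $M \geq 1$. Consider the piecewise linear function $g(t) = \int_0^t \beta(\tau)\,d\tau = \E[\min\{\rho,t\}]$. By (\ref{eq:B1}), and since $g(1) \leq 1$,
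$$ \int_0^1 B(t)\,\frac{dt}{t} \geq g(1)-1 = \psi(g(1))-1. $$
We have $g(t) \geq t\beta(t)$. So for all but finitely many $t \geq 1$, by (\ref{eq:A}),
$$ \frac{d}{dt}\,\psi(g(t)) = \min\Big\{ \beta(t), \frac{\beta(t)}{g(t)} \Big\} \leq \min\Big\{ \beta(t), \frac1t \Big\} \leq \frac{A(t)}{t}. $$
Integrating from $1$ to $\infty$ and substituting in (\ref{eq:layers}), we get $\Delta \geq \psi(\E[\rho])-1 \geq \log \E[\rho]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For any $w_i$ and any positive $\bp'$, (\ref{eq:key1}) and (\ref{eq:mbb}) give
$$ D_{(w_i,v_{-i})}(\bp') = \frac1e\, D_{v_{-i}}(\bp') \max_j \frac{w_{ij}}{p'_j}
 \geq Z \sum_{j \in \Gamma_i} b_{ij} \frac{w_{ij}}{h_i p_j} = Z \sum_{j \in \Gamma_i} b_{ij} \frac{w_{ij}}{v_{ij}}. $$
For $w_i=v_i$ this shows that $\Phi(v) \geq Z$. Conversely, take $p'_j = p_j+\eta$ and let $\eta \to 0$. We have $\max_j v_{kj}/p'_j \leq h_k$ for every $k$, so (\ref{eq:Z}) yields $\Phi(v) \leq Z$ and $\Phi(v_{-i}) \leq eZ/h_i$. This proves (a), (b) and the lower bound in (c). The upper bound in (c) follows from (\ref{eq:key2}) and (\ref{eq:ratio}).
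\end{proof}


\subsection{Phase III: Share-Preserving Lotteries}

For $j \in \Gamma_i$, let $x_{ij} = b_{ij}/q_j$, and let $x_{ij}=0$ otherwise. This is a fractional allocation: $\sum_i x_{ij} \leq 1$ for every $j$.

A rounding with marginals $x_{ij}$ is not what we need. Suppose that an agent values items $1$ and $2$ equally, and buys all of item $1$ and half of item $2$, each at price $\frac23$. Her spending is $(\frac23,\frac13)$. If she gets $\{1\}$ or $\{1,2\}$ with equal probability, the average shares of the two items in her value are $(\frac34,\frac14)$. Our lottery gives her $\{1\}$, $\{1,2\}$ and $\{2\}$ with probabilities $\frac12$, $\frac13$ and $\frac16$. This produces the right shares, and still uses item $2$ only half of the time.

\begin{lemma}
\label{lem:lottery}
For every agent $i$, we can compute in polynomial time an explicit distribution $\cD_i$ over nonempty subsets of $\Gamma_i$ such that for $R \sim \cD_i$,
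\begin{enumerate}
\item[(i)] $\Pr[j \in R] \leq x_{ij}$ for every $j \in \Gamma_i$;
\item[(ii)] $\displaystyle \E\left[ \frac{v_{ij}\, \one[j \in R]}{v_i(R)} \right] = b_{ij}$ for every $j \in \Gamma_i$;
\item[(iii)] $\displaystyle \E[\log v_i(R)] \geq \sum_{j \in \Gamma_i} b_{ij} \log \frac{v_{ij}}{q_j} - \frac1e$.
\end{enumerate}
\end{lemma}

We call an item of $\Gamma_i$ {\em large} if $p_j \geq 1$, and {\em small} otherwise. Let $\Sigma$ be the set of small items, and let $\lambda = \sum_{j \in \Sigma} b_{ij} \leq 1$. A small item has $b_{ij} = p_j x_{ij}$, so the vector $(x_{ij})_{j \in \Sigma}$ lies in the polytope
$$ Q = \Big\{ \by \in [0,1]^{\Sigma}: \sum_{j \in \Sigma} p_j y_j = \lambda \Big\}. $$
Since $Q$ is a cube cut by a single equation, each of its vertices has at most one fractional coordinate.

\paragraph{ShareLottery($i$, $\bp$, $\bb$)}
\begin{enumerate}
\item For each large item $j$, give the bundle $\{j\}$ probability $b_{ij}$. If $\Sigma = \emptyset$, stop.

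\item Write $(x_{ij})_{j \in \Sigma}$ as a convex combination $\sum_{\by} c_{\by}\, \by$ of at most $m+1$ vertices of $Q$.

\item For each of these vertices, let $S = \{\ell: y_\ell=1\}$ and define weights $\omega_{\by}$ on bundles as follows. If $\by$ is integral, let $\omega_{\by}(S)=1$. If $\by$ has a fractional coordinate $y_j$, let
$$ \omega_{\by}(S+j) = \theta y_j, \qquad \omega_{\by}(\{j\}) = (1-\theta) y_j, \qquad \omega_{\by}(S) = 1-\theta y_j, $$
where $\theta=1$ if $p(S)+p_j \leq 1$, and $\theta = (1-p_j)/p(S) \in (0,1)$ otherwise. (When $\theta=1$, the middle term is omitted.) All other bundles have weight $0$.

\item Give each bundle $R \subseteq \Sigma$ probability $\sum_{\by} c_{\by}\, \omega_{\by}(R)\, p(R)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Step 2 is the algorithmic version of Carath\'eodory's theorem and takes polynomial time \cite[Chapter 14]{Sch86}. For every vertex $\by$ and every $\ell \in \Sigma$, the weights satisfy
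\begin{equation}
\label{eq:cover}
 \sum_{R \ni \ell} \omega_{\by}(R) = y_\ell.
\end{equation}
Hence $\sum_R \omega_{\by}(R)\, p(R) = \sum_\ell p_\ell y_\ell = \lambda$. So Step 4 distributes probability $\lambda$, none of it to the empty set, and Step 1 distributes probability $1-\lambda$. For a large item we have $x_{ij}=b_{ij}$, and (i) and (ii) are immediate.

To prove (i) for small items, it suffices to show that $\sum_{R \ni \ell} \omega_{\by}(R)\, p(R) \leq y_\ell$ for every vertex $\by$. If $y_\ell=0$ the sum is $0$, and if $y_\ell=1$ it is at most $\lambda \leq 1$. For the fractional coordinate $j$, the sum is
$$ \theta y_j \big(p(S)+p_j\big) + (1-\theta) y_j p_j = y_j \big(p_j + \theta\, p(S)\big) \leq y_j, $$
by the choice of $\theta$.

For (ii), note that $v_i(R) = h_i\, p(R)$ for all $R \subseteq \Gamma_i$. Using (\ref{eq:cover}), the expected share of a small item $\ell$ is
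$$ \sum_{\by} c_{\by} \sum_{R \ni \ell} \omega_{\by}(R)\, p(R) \cdot \frac{p_\ell}{p(R)} = p_\ell \sum_{\by} c_{\by}\, y_\ell = p_\ell\, x_{i\ell} = b_{i\ell}. $$

For (iii), let $\varphi(t) = t \log t$, with $\varphi(0)=0$. This function is convex and is at least $-1/e$. We have $v_{ij}/q_j = v_{ij}$ for large items and $v_{ij}/q_j = h_i$ for small items. Therefore
$$ \E[\log v_i(R)] = \sum_{j \in \Gamma_i} b_{ij} \log \frac{v_{ij}}{q_j} + \sum_{\by} c_{\by} \sum_R \omega_{\by}(R)\, \varphi(p(R)), $$
and it remains to show that each inner sum is at least $-1/e$. If $\by$ is integral or $\theta=1$, this is true because the weights add up to $1$. If $\theta<1$, then $\theta\, p(S+j) + (1-\theta) p_j = 1$. By convexity, the two bundles containing $j$ then contribute at least $y_j \varphi(1) = 0$. The bundle $S$ has weight at most $1$ and contributes at least $-1/e$.
\end{proof}


\subsection{Phase IV: Coupling on a Forest}

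Property (ii) depends on the entire distribution of an agent's bundle, so we have to combine the lotteries without altering any of them. On a forest this can be done from the roots downwards. Asadpour and Saberi \cite{AS10} sample matchings on a forest in a similar way.

We root each tree of the spending graph that contains an agent at one of its agents. Every other agent has a {\em parent item}.

\paragraph{ForestCoupling($\cD_1,\ldots,\cD_n$)}
Process the agents in order of nondecreasing depth.
\begin{enumerate}
\item If $i$ is a root, draw $R_i$ from $\cD_i$.

\item Otherwise, let $j$ be the parent item of $i$. Let $\alpha = \Pr_{R \sim \cD_i}[j \in R]$, and let $\alpha'$ be the sum of the corresponding probabilities of the agents processed earlier. If none of them has received $j$, then agent $i$ {\em claims} $j$ with probability $\alpha/(1-\alpha')$. Draw $R_i$ from $\cD_i$, conditioned on $j \in R_i$ if she has claimed $j$, and on $j \notin R_i$ if she has not.
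\end{enumerate}

\begin{lemma}
\label{lem:coupling}
The bundles $R_1,\ldots,R_n$ are disjoint, and each $R_i$ has distribution $\cD_i$.
\end{lemma}

\begin{proof}
We use induction along the processing order. An item of $\Gamma_i$ other than the parent item is a child of $i$, and all its other neighbors are deeper than $i$. So the parent item $j$ is the only item of $\Gamma_i$ that an earlier agent can hold, and $i$ receives it only if it is free. This proves disjointness.

By the induction hypothesis, $j$ is free with probability exactly $1-\alpha'$ when we reach $i$. By Lemma~\ref{lem:lottery}(i), $\alpha+\alpha' \leq \sum_k x_{kj} \leq 1$. So the procedure is well defined, and $i$ claims $j$ with probability exactly $\alpha$. (If $\alpha'=1$, then $j$ is never free and $\alpha=0$.) Hence $R_i$ has distribution $\cD_i$.
\end{proof}


\subsection{Phase V: Fees}

Each $R_i$ is a nonempty subset of $\Gamma_i$, so $v_i(R_i)>0$. The fee $f_i = 1-\gamma u_i/v_i(R_i)$ is therefore well defined and smaller than $1$.

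\begin{lemma}
\label{lem:truthful}
For every $\gamma>0$ which does not depend on the reports, Algorithm~\ref{alg:main} is truthful without risk.
\end{lemma}

\begin{proof}
Fix an agent $i$, her true valuation $w_i$, and the reports $v_{-i}$. If the other agents cannot all be matched to items that they value positively, then nothing is allocated, whatever she reports. Otherwise $\Phi(v_{-i})>0$, and we let
$$ \pi = \gamma\, \Phi(w_i,v_{-i}) / \Phi(v_{-i}). $$
If she reports $w_i$, her profit is $\pi$ in every outcome. This follows from the definition of the fee if the profile $(w_i,v_{-i})$ has a positive optimum, and from Lemma~\ref{lem:bound} if it does not.

Suppose that she reports $v_i$. If the profile $v$ has optimum $0$, her profit is $0 \leq \pi$. Otherwise, by Lemma~\ref{lem:coupling}, Lemma~\ref{lem:lottery}(ii) and Theorem~\ref{thm:convex}(b), her expected profit is
$$ \gamma u_i\, \E\left[ \frac{w_i(R_i)}{v_i(R_i)} \right]
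 = \gamma u_i \sum_{j \in \Gamma_i} \frac{w_{ij}}{v_{ij}}\, \E\left[ \frac{v_{ij}\, \one[j \in R_i]}{v_i(R_i)} \right]
 = \gamma\, \frac{\Phi(v)}{\Phi(v_{-i})} \sum_{j \in \Gamma_i} b_{ij} \frac{w_{ij}}{v_{ij}} \leq \pi. $$
\end{proof}


\subsection{Conclusion of the analysis}

All the phases run in polynomial time. What is left is to add up the welfare and to choose $\gamma$. When $\OPT=0$, the claims about welfare, fees and payments are trivial, so we assume that $\OPT>0$. We begin with the version that allows rebates.

\begin{proof}[Proof of Theorem~\ref{thm:rebates}]
We run Algorithm~\ref{alg:main} with $\gamma = 0.69 < e^{-1/e}$. It is truthful without risk by Lemma~\ref{lem:truthful}. Summing Lemma~\ref{lem:lottery}(iii) over the agents, and using (\ref{eq:logZ}), Theorem~\ref{thm:convex}(a) and Lemma~\ref{lem:bound}, we get
$$ \E[\log \NSW(R_1,\ldots,R_n)] \geq \frac1n \log \Phi(v) - \frac1e \geq \log \OPT - \frac1e. $$
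Jensen's inequality gives $\E[\NSW] \geq \OPT/e^{1/e}$.

A truthful agent pays $v_i(R_i) - \gamma u_i$. By Lemma~\ref{lem:lottery}(iii) and the upper bound in Theorem~\ref{thm:convex}(c),
\begin{equation}
\label{eq:pay}
 \E[v_i(R_i)] \geq \exp\big(\E[\log v_i(R_i)]\big) \geq e^{-1/e}\, u_i \geq \gamma u_i,
\end{equation}
so her expected payment is nonnegative.

Finally, we compare her profit with her maximin share $\MMS_i$. Since $u_i$ does not depend on the choice of equilibrium, we may use any equilibrium for this purpose. Let $s \leq n$ be the number of items with $p_j>1$. If $s=n$, all the other items have price $0$. In that case we divide all prices, and multiply all rates, by the smallest positive price, and obtain an equilibrium with $s<n$. So assume that $s<n$. The items with $p_j \leq 1$ have total price $n-s$, and in any partition into $n$ bundles, at least $n-s$ bundles contain only such items. One of these bundles has price at most $1$, and hence value at most $h_i$. Thus $\MMS_i \leq h_i$, and by Theorem~\ref{thm:convex}(c), the profit is $\gamma u_i \geq 0.69\, h_i/e \geq \MMS_i/4$.
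\end{proof}

\begin{corollary}
\label{cor:flat}
For additive valuations, the allocation rule of Theorem~\ref{thm:rebates} admits fees in $[0,1)$, depending only on the reports, under which telling the truth maximizes each agent's expected logarithm of profit.
\end{corollary}

\begin{proof}
Let $1-f_i = \gamma u_i / \exp(\E[\log v_i(R_i)])$, which lies in $(0,1]$ by (\ref{eq:pay}). (This is an explicit, though possibly irrational, number.) The value of $\E[\log(1-f_i)]$ is the same as in Theorem~\ref{thm:rebates}. Hence so is the expected logarithm of the profit, for every true valuation and every report.
\end{proof}

To avoid rebates in Algorithm~\ref{alg:main}, we need $\gamma u_i \leq v_i(R_i)$ in every outcome. By Theorem~\ref{thm:convex}(c), this holds if no item is very cheap. We enforce a minimum price by adding a fictitious buyer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon$ is rational. We add one agent, called $0$, and one item. Agent $0$ has value $1$ for the new item and value $\epsilon/m$ for each of the $m$ original items. The original agents have value $0$ for the new item. Let $v^+$ be the enlarged profile; its optimum is positive if and only if $\OPT>0$. We run Algorithm~\ref{alg:main} on $v^+$ with
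$$ \gamma = \frac{\epsilon}{(1+\epsilon)\, m}, $$
and leave the bundle of agent $0$ unallocated. By Lemma~\ref{lem:truthful}, this mechanism is truthful without risk.

First we check the fees. For $j \in \Gamma_0$ we have $b_{0j} \leq p_j = v_{0j}/h_0$. Summing over $j$ gives $h_0 \leq 1+\epsilon$. So every original item has $p_j \geq v_{0j}/h_0 \geq \gamma$, and hence $q_j \geq \gamma$. Now let $i$ be an original agent. Her bundle $R_i$ contains some $j \in \Gamma_i$, which is an original item. By Theorem~\ref{thm:convex}(c),
$$ \gamma u_i \leq \gamma\, v_{ij}/q_j \leq v_{ij} \leq v_i(R_i). $$
Thus $f_i \in [0,1)$ in every outcome.

Next we check the welfare. Giving the new item to agent $0$ and allocating the rest optimally shows, by Lemma~\ref{lem:bound}, that $\Phi(v^+) \geq \OPT^n$. By Jensen's inequality and $b_{0j} \leq q_j$, the term of agent $0$ in (\ref{eq:logZ}) satisfies
$$ \sum_{j \in \Gamma_0} b_{0j} \log \frac{v_{0j}}{q_j} \leq \log \sum_{j \in \Gamma_0} \frac{b_{0j}}{q_j}\, v_{0j} \leq \log(1+\epsilon). $$
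Summing Lemma~\ref{lem:lottery}(iii) over the $n$ original agents, we conclude that
$$ \sum_{i=1}^n \E[\log v_i(R_i)] \geq \log \Phi(v^+) - \log(1+\epsilon) - \frac{n}{e} \geq n \Big( \log \OPT - \log(1+\epsilon) - \frac1e \Big). $$
By Jensen's inequality, $\E[\NSW(R_1,\ldots,R_n)] \geq \OPT/((1+\epsilon)e^{1/e})$.
\end{proof}


\section{Conclusion}

For additive valuations and percentage fees, a randomized truthful mechanism can come arbitrarily close to the factor $e^{1/e}$ in polynomial time. The most natural remaining question is whether a deterministic or universally truthful mechanism can achieve a constant factor. Our fees rely on averaging over the lottery, and maximal-in-range mechanisms are ruled out by \cite{DOV23}. It would also be good to combine the advantages of our two theorems: Theorem~\ref{thm:main} avoids rebates only by scaling the profits down by a factor of order $m/\epsilon$.

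A second question is whether the constant-factor approximation for submodular valuations \cite{LV21} has a truthful counterpart. We use additivity in an essential way, since it reduces the effect of a lie to $m$ expectations. For utilitarian welfare with ordinary payments, mechanisms which are truthful in expectation and make polynomially many value queries lose a polynomial factor on submodular valuations \cite{DV11}. This suggests that a stronger oracle may be needed here too, but we have no proof of that.

Finally, we have treated only agents of equal weight. Without incentives, the factor $e^{1/e}+\epsilon$ is known for additive valuations with arbitrary weights \cite{FL24}. The proof of Lemma~\ref{lem:key} compares a number of agents with a number of items, and we do not know what should replace it when the budgets differ.


\end{document}
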